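# Why One Positive Label Squares the Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees one uniformly random correct label per input and must predict the whole set of correct labels. Cohen, Mansour, Moran and Shao showed that such a learner cannot always match the best hypothesis in a class, and asked for the optimal approximation factor. I study that question for the Jaccard index and the $F_\beta$ measures. For Jaccard loss the optimal factor is exactly $2$, where their bound implies $10$. For $F_\beta$ loss it is $\Theta(\beta^{2/3}+\beta^{-6/5})$. A factor says nothing when the best hypothesis scores poorly, so I also treat that regime. If the best Jaccard score is $s$, a learner can always obtain $s^2/2$, and the constant $1/2$ is optimal as $s\to0$. The corresponding constant for $F_1$ is $1/4$. All sample sizes are logarithmic in the size of the class and independent of the number of labels.

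## 1 Introduction

In single-positive learning, every input has a hidden set of correct labels, and a training example reveals one member of that set (Cole et al., 2021). Recall can be estimated from such data. Precision cannot.

Cohen et al. (2025) put this problem in PAC form. For the arithmetic mean of the precision and recall losses, they gave an agnostic learner within a factor $5$ of the best hypothesis and ruled out factors below $1.05$. They asked for the smallest achievable factor, and named $F_1$ as another way to combine the two quantities. The question has an older counterpart in density estimation, where the optimal factors are $3$ for proper learners and $2$ for improper ones (Yatracos, 1985; Bousquet et al., 2019).

I take up the question for the Jaccard index $J$ and the measures $F_\beta$, computed on each input and then averaged. A prediction with precision $p$ and recall $r$ satisfies
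$$\tfrac12(2-p-r)\le 1-F_1\le 1-J\le 2-p-r .$$
The known learner therefore has factor $10$ for both $J$ and $F_1$. This leaves three gaps.

1. The factor has no matching lower bound.
2. The guarantee is empty unless some hypothesis scores above $0.9$.
3. The same conversion gives $O(\beta^2+\beta^{-2})$ for $F_\beta$, although pure recall, the case $\beta=\infty$, has factor $1$.

The main tool is an inequality about the law $\mu$ of the observed label. Many random sets $B$ produce the same $\mu$. One of them, a random level set $\Sigma$ of $\mu$, satisfies
$$\mathbb E\,\frac{\mathbf 1[u,v\in \Sigma]}{|\Sigma|}=\min\{\mu(u),\mu(v)\}\ \ge\ \mathbb E\,\frac{\mathbf 1[u,v\in B]}{|B|}$$
for every such $B$ and all labels $u,v$. A prediction built from $\Sigma$ can therefore be compared with every explanation of the data at once.

The paper contains five results.

1. I show that logarithmically many examples give the same convex guarantees as exact knowledge of $\mu$ at every input.
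2. I prove that a best score of $s$ can be converted into a learned score of order $s^2$, and I find the optimal constant as $s\to0$.
3. I prove that the optimal Jaccard factor is $2$.
4. I determine the optimal $F_\beta$ factor up to an absolute constant for every $\beta$.
5. I show that the guarantees for $J$ and $F_1$ can be met by deterministic predictors.

| Score | Factor implied by Cohen et al. | Optimal factor | Optimal guarantee as $s\to0$ |
|---|---|---|---|
| $J$ | $10$ | $2$ | $\sim s^2/2$ |
| $F_1$ | $10$ | between $29/17$ and $3$ | $\sim s^2/4$ |
| $F_\beta$ | $O(\beta^2+\beta^{-2})$ | $\Theta(\beta^{2/3}+\beta^{-6/5})$ | $\sim\beta^2s^2/(2+2\beta^2)$ |

## 2 Scores and guarantees

Let $\mathcal X$ be a countable input space and $\mathcal Y$ a finite label space. For nonempty $S\subseteq\mathcal Y$, write $U_S$ for the uniform law on $S$, and $U_S(f)$ for the average of a function $f$ over $S$. A prediction $C$ against a true set $B$ has precision $U_C(B)$ and recall $U_B(C)$.

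**Definition 1 (Overlap scores).** Fix $a,b\in(0,1]$. For $B\ne\varnothing$, the index of Tversky (1977) is
$$T(C,B):=\frac{|C\cap B|}{d(C,B)},\qquad d(C,B):=|C\cap B|+a|C\setminus B|+b|B\setminus C| .$$
The Jaccard index is the case $a=b=1$. The measure $F_\beta$ is the case $a=1/(1+\beta^2)$, $b=1-a$.

*Interpretation.* The weight $a$ prices a wrong label, and $b$ prices a missed one. The denominator is nondecreasing in $C$ and satisfies
$$\max\{a|C|,\,b|B|\}\le d(C,B)\le |C|+b|B|. \tag{1}$$

**Definition 2 (Single-positive learning).** An unknown target assigns a nonempty set $B_x$ to each input. Examples $(x,v)$ are independent, with $x\sim\mathcal D$ and $v\sim U_{B_x}$. A predictor assigns a possibly random set $C_x$ to each input, and its score is $\mathbb E\,T(C_x,B_x)$. For a finite class $\mathcal H$ of maps $\mathcal X\to2^{\mathcal Y}$, let $s^*$ be the best score in $\mathcal H$.

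**Definition 3 (Achievable guarantee).** A guarantee is a continuous nondecreasing function $\psi:[0,1]\to[0,1]$. It is *achievable* if, for all $\varepsilon,\delta>0$, some learner returns a predictor of score at least $\psi(s^*)-\varepsilon$ with probability at least $1-\delta$. Its sample size may depend on $|\mathcal H|$, but not on $\mathcal X$, $\mathcal Y$, $\mathcal D$ or the target. The *optimal factor* is the infimum of those $\alpha$ for which $[1-\alpha(1-s)]_+$ is achievable.

*Interpretation.* Factor $\alpha$ means that the learner's loss is at most $\alpha$ times the best loss, plus $\varepsilon$. A general guarantee can remain informative when that product exceeds one.

## 3 What the label law determines

I first remove sampling from the problem.

**Definition 4 (Worlds and rules).** A *world* is a random nonempty set $B\subseteq\mathcal Y$. Its *label law* is $\mu:=\mathbb E\,U_B$. A *rule* assigns to every law $\mu$ on every finite label space a random set $C$, drawn independently of $B$. The rule *attains* $\psi$ if
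$$\mathbb E\,T(C,B)\ge\psi\big(\mathbb E\,T(A,B)\big)$$
for every fixed set $A$ and every world with label law $\mu$.

*Interpretation.* The rule knows only the label law. Its competitor $A$ may be chosen with knowledge of the world.

**Proposition 1 (Repair).** Let $B$ have label law $\mu'$, and let $\mu$ be any law on $\mathcal Y$. There is a world $\widetilde B$ with label law $\mu$ such that, for every $C$,
$$\big|\mathbb E\,T(C,B)-\mathbb E\,T(C,\widetilde B)\big|\le\|\mu-\mu'\|_1/b .$$

*Proof.* Form $B^-$ by keeping each $v\in B$ independently with probability $\min\{1,\mu(v)/\mu'(v)\}$. With probability $|B^-|/|B|$, set $\widetilde B=B^-$. Otherwise let $\widetilde B$ be a singleton drawn in proportion to $(\mu-\mu')_+$.

The first branch contributes $\min\{\mu,\mu'\}$ to the label law. The second has probability $\Delta:=\|\mu-\mu'\|_1/2$ and contributes $(\mu-\mu')_+$. The label law is thus $\mu$.

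Deleting $j$ labels from $B$ lowers the numerator and the denominator of $T$ by amounts in $[0,j]$. It therefore changes $T$ by at most $j/d(C,B)\le j/(b|B|)$. Since $\mathbb E[j/|B|]=\Delta$, the total expected change is at most $\Delta/b+\Delta\le 2\Delta/b$. ∎

**Theorem 1 (Rules and learners).** Every achievable guarantee is attained by a rule. Conversely, suppose a rule attains a convex $L$-Lipschitz guarantee $\psi$, with $L\ge1$. Then $\psi$ is achievable with
$$\boxed{\,n=O\!\left(\frac{L^2}{b^2\varepsilon^2}\log\frac{L|\mathcal H|}{\varepsilon\delta}\right)}$$
examples. For a factor guarantee, the logarithm can be replaced by $\log(|\mathcal H|/\delta)$.

*Proof.* Suppose $\psi$ is achievable. Fix finitely many pairs $(A_j,B_j)$ whose worlds share a label law $\mu$. Let $\mathcal D$ be uniform on $N$ inputs, and let $\mathcal H$ consist of the constant maps $A_j$. In experiment $j$, draw the target at every input independently from the law of $B_j$.

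With probability $1-O(n^2/N)$, the training inputs and a fresh test input are all distinct. On that event the training labels are independent draws from $\mu$, and they are independent of the target at the test input. The prediction there has a law $\Lambda$ that does not depend on $j$.

As $N\to\infty$, the score of $A_j$ in experiment $j$ converges in probability to $\mathbb E\,T(A_j,B_j)$. Hence
$$\mathbb E_{C\sim\Lambda}T(C,B_j)\ge\psi\big(\mathbb E\,T(A_j,B_j)\big)-\varepsilon-\delta-o(1)\quad\text{for all }j.$$
The laws on $2^{\mathcal Y}$ form a compact set, so a limit point removes the error terms. The finite intersection property then gives one law that serves all pairs with label law $\mu$.

For the converse, choose $O(L/\varepsilon)$ supporting lines $\psi_k$ of $\psi$, with slopes in $[0,L]$, whose maximum is within $\varepsilon/2$ of $\psi$. A factor guarantee needs only the line $1-\alpha(1-s)$. Call each pair $e=(h,k)$ an expert, and put $G=(L+1)/b$.

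Fix an input $x$ and a probability vector $\pi$ on the experts. Define
$$g_e(C,B):=\psi_k\big(T(h(x),B)\big)-T(C,B)\in[-G,G].$$
Consider a game in which one player chooses a law $\Lambda$ for $C$ and functions $f_e:\mathcal Y\to[-G,G]$. The other chooses a world $B_e$ for each expert. With $\bar f=\sum_e\pi_ef_e$, the first player pays
$$\sum_e\pi_e\,\mathbb E\big[g_e(C,B_e)-U_{B_e}(f_e-\bar f)\big].$$

Suppose the worlds are chosen first, with label laws $\mu_e$ and mixture $\mu=\sum_e\pi_e\mu_e$. Apply the rule to $\mu$. Proposition 1 gives $\mathbb E\,g_e\le G\|\mu_e-\mu\|_1$. The choice $f_e=G\operatorname{sign}(\mu_e-\mu)$ subtracts exactly $G\sum_e\pi_e\|\mu_e-\mu\|_1$. The payment is therefore at most zero.

The game is bilinear on polytopes. By the minimax theorem, some $(\Lambda,f)$ satisfies $\sum_e\pi_ec_e\le0$, where
$$c_e:=\max_B\big[\mathbb E_\Lambda g_e(C,B)-U_B(f_e-\bar f)\big].$$
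The functions $\phi_e:=f_e-\bar f+c_e$ obey
$$|\phi_e|\le5G,\qquad\sum_e\pi_e\phi_e\le0,\qquad \mathbb E_\Lambda g_e(C,B)\le U_B(\phi_e)\ \text{ for all }B. \tag{2}$$

Fix one solution for each $(x,\pi)$. Run exponential weights over the experts, giving expert $e$ the gain $\phi_e(v_t)$ computed at $(x_t,\pi_t)$. With $N_e$ experts and gains bounded by $5G$, its regret is $O(G\sqrt{n\log N_e})$ (Freund and Schapire, 1997). Its own gain is nonpositive by (2), so this also bounds the total gain of every expert.

Let $\Lambda_t$ be the predictor that uses the solution for $(x,\pi_t)$ at each $x$. Take $e=(h^*,k)$ with $h^*$ optimal and $\psi_k(s^*)\ge\psi(s^*)-\varepsilon/2$. By (2), the conditional expected gain of $e$ in round $t$ is at least $\psi_k(s^*)$ minus the score of $\Lambda_t$. The Azuma–Hoeffding inequality shows that, with probability $1-\delta$, the uniform mixture of $\Lambda_1,\dots,\Lambda_n$ scores at least
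$$\psi_k(s^*)-O\big(G\sqrt{\log(N_e/\delta)/n}\big).\qquad∎$$

*Interpretation.* The learner never estimates the label law in total variation. It only runs one bounded test per expert. From here on, an upper bound on loss needs only a rule, and a lower bound needs only worlds with a common label law.

**Example 1 (Two scales).** Take disjoint sets with $|Y_1|=2m$ and $|Y_2|=m^3$. In world 1, $B$ is $Y_1$ together with a uniformly random $3m$-subset of $Y_2$. In world 2, $B=Y_2$ with probability $3/5$, and otherwise $B$ is a uniform singleton in $Y_1$. The label laws agree. Under $F_1$, the set $Y_1$ scores $4/7$ in world 1, and $Y_2$ scores $3/5$ in world 2.

Up to $O(1/m)$, a set of size at most $m^2$ scores at most $4/7$ in world 1 and zero in world 2. A larger set scores zero in world 1 and at most $3/5$ in world 2. A rule with factor $\alpha$ that picks a small set with probability $w$ must, in the limit, satisfy
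$$\tfrac47w\ge1-\tfrac37\alpha,\qquad \tfrac35(1-w)\ge1-\tfrac25\alpha .$$
Hence $\alpha\ge29/17$.

*Interpretation.* A learner that selects one of these two hypotheses can score almost zero, although the other scores above one half.

## 4 Slices

**Definition 5 (Slice).** Given $\mu$, draw $H>0$ with density $t\mapsto|\{v:\mu(v)>t\}|$. The *slice* of $\mu$ is $\Sigma:=\{v:\mu(v)>H\}$.

*Interpretation.* This is the auxiliary set of slice sampling (Neal, 2003). It depends on neither $a$ nor $b$.

**Proposition 2 (Co-occurrence).** The slice has label law $\mu$. For every world $B$ with that law, every set $A$ and every label $v$,
$$\mathbb E\big[\mathbf 1[v\in\Sigma]\,U_\Sigma(A)\big]=\sum_{u\in A}\min\{\mu(u),\mu(v)\}\ge\mathbb E\big[\mathbf 1[v\in B]\,U_B(A)\big].$$

*Proof.* The density of $H$ cancels the factor $1/|\Sigma|$, so $\mathbb E[\mathbf 1[u,v\in\Sigma]/|\Sigma|]=\min\{\mu(u),\mu(v)\}$. Taking $u=v$ gives the label law. The corresponding expectation for $B$ is at most both $\mu(u)$ and $\mu(v)$. Sum over $u\in A$. ∎

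**Theorem 2 (Square law).** The rule $C=\Sigma$ attains
$$\boxed{\,\psi(s)=\tfrac b2\,s^2\,}.$$
For $F_1$ it also attains $s^3$, and hence factor $3$.

*Proof.* Fix $A$, $B$ and $C$ with $C_0:=C\cap A$ nonempty. Counting all of $C\setminus A$ as wrong can only lower the score, so
$$T(C,B)\ge\frac{|C_0\cap B|}{d(C_0,B)+a|C\setminus A|}.$$
By (1), $d(C_0,B)\ge a|C_0|$. The denominator is therefore at most $d(C_0,B)/U_C(A)\le d(A,B)/U_C(A)$. Thus every nonempty $C$ satisfies
$$T(C,B)\ge U_C(A)\,\frac{|A\cap B\cap C|}{d(A,B)} .$$

Now fix a world, and let $s=\mathbb E\,T(A,B)$. For $v\in A$, put $\nu(v):=\mathbb E[\mathbf 1[v\in B]/d(A,B)]$. Then $\sum_{v\in A}\nu(v)=s$, and $b\nu\le\mu$ by (1). Independence and Proposition 2 give
$$\mathbb E\,T(\Sigma,B)\ge\sum_{u,v\in A}\nu(v)\min\{\mu(u),\mu(v)\}. \tag{3}$$
Each ordered pair with $\mu(u)\le\mu(v)$ contributes at least $b\nu(u)\nu(v)$. By symmetry these contributions total at least $bs^2/2$.

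For $F_1$, write $p=U_A(B)$ and $r=U_B(A)$. Proposition 2 and two applications of Cauchy–Schwarz bound (3) below by
$$\sum_{v\in A}\nu(v)\,\mathbb E\big[\mathbf 1[v\in B]r\big]\ge\sum_{v\in A}\Big(\mathbb E\,\mathbf 1[v\in B]\sqrt{r/d(A,B)}\Big)^2\ge\Big(\mathbb E\sqrt{pr\,F_1(A,B)}\Big)^2 .$$
Since $pr\ge F_1(A,B)^2$, Jensen's inequality gives the lower bound $s^3\ge1-3(1-s)$. ∎

*Interpretation.* A competitor with score $s$ earns it on label mass at least $bs$. The slice must land at a suitable scale, and then it collects part of the competitor's score. Each step contributes a factor of order $s$.

## 5 When the square is necessary

**Theorem 3 (Sharpness).** Every achievable guarantee satisfies $\psi(s)\le s^2/a$ for all $s$. Moreover,
$$\boxed{\,\psi(s)\le\big(\tfrac b2+o(1)\big)s^2\quad\text{as }s\to0,}$$
where the $o(1)$ term depends only on $a$, $b$ and $s$.

*Proof.* For the first claim, let $s=j/k<1$, and arrange $k$ blocks of $m$ labels in a cycle. Let $A_i$ be the union of $j$ consecutive blocks starting at block $i$. In world $i$, put $B=A_i$ with probability $s$, and otherwise let $B$ be a uniform singleton outside $A_i$. Every label law is uniform, and $A_i$ scores $s$.

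Averaged over the worlds, each label lies in $B$ with probability at most $s^2+1/m$. By (1), $T(C,B)\le U_C(B)/a$. Thus every $C$ has average score at most $(s^2+1/m)/a$. Apply Theorem 1, let $m\to\infty$, and use continuity.

For the second claim, fix integers $w\ge1$, $R\ge2/a$ and $N>w$. Put $K=R^w$ and $\rho=1/(N+K)$. Take disjoint levels $Y_1,\dots,Y_N$ with $|Y_l|=mR^l$, and a further set $Z$ of size $m^2KR^N$. For $1\le j\le N-w+1$, let $A_j=Y_j\cup\dots\cup Y_{j+w-1}$. World $j$ has two branches.

- With probability $(w+K)\rho$, the set $B$ contains $|Y_j|$ uniformly random labels from each level in $A_j$, and $K|Y_j|$ uniformly random labels from $Z$.
- Otherwise $B$ is a uniform singleton in a uniformly chosen level outside $A_j$.

In every world, the label law spreads mass $\rho$ evenly over each level and mass $K\rho$ evenly over $Z$. In the first branch $|A_j|\le2|B|/R$. By (1), $A_j$ therefore scores at least
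$$s_N:=\frac{w\rho}{b+2/R}.$$

Fix a nonempty $C$, and choose $k\in\mathbb Z$ with $mR^k\le|C|<mR^{k+1}$. In world $j$, a label outside $A_j$ lies in $B$ with probability at most $1/m$. Such labels contribute at most $1/(am)$ to the expected score. In the first branch, $b|B|/(a|C|)\le R^{w+1+j-k}$. By (1), the labels in $A_j$ contribute at most
$$\frac\rho b\,\min\{1,R^{w+1+j-k}\}\sum_{l=j}^{j+w-1}\min\{1,R^{k+1-l}\}.$$

Write $i=k-j$. The expression multiplying $\rho/b$ is at most $2R^{i+1}$ for $i<0$, at most $i+3$ for $0\le i\le w$, and at most $wR^{w+1-i}$ for $i>w$. Its sum over $j$ is at most
$$4+\tfrac12w(w+1)+3(w+1)+2w\le\tfrac12(w+6)^2 .$$

Average over the worlds, apply Theorem 1, and let $m\to\infty$. This gives
$$\frac{\psi(s_N)}{s_N^2}\le\frac{(b+2/R)^2}{2b}\cdot\frac{(w+6)^2}{w^2}\cdot\frac{N+K}{N-w+1}.$$
For large fixed $w$ and $R$, the right side is as close to $b/2$ as desired for all large $N$. Monotonicity of $\psi$ and $s_{N+1}/s_N\to1$ extend the bound to all small $s$. ∎

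*Interpretation.* The competitor collects a whole window of levels. A learner that does not know the window stops at an arbitrary level. When that level falls inside the window, it collects half of the window on average.

## 6 The Jaccard factor

Near $s=1$, rare large slices waste probability. I remove their unlikely labels.

**Definition 6 (Trimmed slice).** Let $q(v):=\Pr(v\in\Sigma)$ and $M:=\{v:q(v)\ge1/3\}$. The *trimmed slice* is $\Sigma\cap M$.

*Interpretation.* Proposition 2 with $A=\mathcal Y$ gives
$$q(v)=\sum_{u}\min\{\mu(u),\mu(v)\}\ge\Pr(v\in B). \tag{4}$$
A trimmed label is thus correct with probability below $1/3$ in every world. Also, $q(v)$ is nondecreasing in $\mu(v)$, so a slice that meets $M^c$ contains all of $M$.

**Theorem 4 (Factor two).** For the Jaccard index, the trimmed slice attains $[2s-1]_+$. Consequently,
$$\boxed{\,\text{the optimal Jaccard factor is }2,\,}$$
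and it is achieved with $O(\varepsilon^{-2}\log(|\mathcal H|/\delta))$ examples.

*Proof.* By Theorem 3, an achievable factor obeys $1-\alpha(1-s)\le s^2$ for all $s$. Letting $s\to1$ gives $\alpha\ge2$.

For the upper bound, fix a world and a nonempty $A$. Write
$$J=J(A,B),\qquad p=U_A(B),\qquad r=U_B(A),\qquad s=\mathbb EJ,\qquad \ell=1-s.$$
Let $C=\Sigma\cap M$, and let $\langle\cdot\rangle$ denote the average over $v\in A$. Define
$$\xi(v)=\mathbb E\frac{\mathbf 1[v\in B]\,|A|}{|A\cup B|},\qquad \eta(v)=\mathbb E\big[\mathbf 1[v\in B]\,r\big],\qquad \zeta(v)=\mathbb E\frac{\mathbf 1[v\in C]\,|A|}{|A\cup C|}.$$
Since $r\le|A|/|A\cup B|$, we have $0\le\eta\le\xi\le q\le1$. Also $\langle\xi\rangle=s$ and $\langle\eta\rangle=\mathbb E[pr]$. The inequality
$$|B\cup C|\le|A\cup B|+|C\setminus A|\le|A\cup B|\,|A\cup C|/|A|$$
and independence give $\mathbb E\,J(C,B)\ge\langle\xi\zeta\rangle$.

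*The gain from trimming.* Put $O=(A\cup M)^c$ and $\kappa=|M\setminus A|/|A|$. Suppose $v\in A\cap M$ and $v\in\Sigma$. Then
$$\frac{|A|}{|A\cup C|}\ge\frac{|\Sigma\cap A|}{|\Sigma\cap A|+|C\setminus A|}=\frac{U_\Sigma(A)}{1-U_\Sigma(O)} .$$
The left side is also at least $1/(1+\kappa)$. Rearranging shows that it is at least $U_\Sigma(A)+U_\Sigma(O)/(1+\kappa)$.

Every slice meeting $O$ contains $v$. Proposition 2 therefore gives $\zeta(v)\ge\eta(v)+\mu(O)/(1+\kappa)$. Since $\xi\eta\ge\xi^2-(\xi-\eta)$,
$$\mathbb E\,J(C,B)\ge\langle\mathbf 1_M\xi^2\rangle-\mathbb E[J-pr]+\frac{\langle\mathbf 1_M\xi\rangle}{1+\kappa}\,\mu(O). \tag{5}$$

*The main term.* Let $t=\max\{s,2/3\}$. Off $M$ we have $\xi<1/3\le t/2$. Hence $\mathbf 1_M\xi^2\ge2t\xi-t^2$ on all of $A$, and
$$\langle\mathbf 1_M\xi^2\rangle\ge2s-1+(1-t)(1+t-2s)\ge2s-1+\ell\min\{\ell,1/3\}. \tag{6}$$

*The case $\ell\ge1/8$.* The harmonic mean of $p$ and $r$ is $2J/(1+J)$, so $pr\ge4J^2/(1+J)^2$. It follows that
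$$J-pr\le\frac{J(1-J)^2}{(1+J)^2}\le\frac{1-J}8,$$
where the last step uses $(3J-1)^2\ge0$. Thus $\mathbb E[J-pr]\le\ell/8$, and (5) and (6) give $\mathbb E\,J(C,B)\ge2s-1$.

*The case $\ell<1/8$.* Let $g=\mu(A^c)$. Since $J\le r$, we have $g\le\ell$. For $v\in M$, (4) gives $1/3\le|A|\mu(v)+g$. Summing over $M\setminus A$ yields
$$\kappa\le\frac{g}{1/3-g}\le\frac35 .$$
Next, $g(\ell+\ell^2-g)\le\ell^2(1+\ell)^2/4\le\ell^2/3$. This rearranges to $g(\ell-g)\le\ell^2(1/3-g)$, so $\kappa(\ell-g)\le\ell^2$.

Direct calculation gives the identities
$$J-pr=J(1-p)\,U_B(A^c),\qquad J(1-p)\frac{|A|}{|B|}=r-J .$$
We have $U_B(A^c)\le U_B(O)+\kappa|A|/|B|$ and $J(1-p)\le p(1-p)\le1/4$. Since $\mathbb E[r-J]=\ell-g$,
$$\mathbb E[J-pr]\le\tfrac14\mu(O)+\kappa(\ell-g)\le\tfrac14\mu(O)+\ell^2 .$$

By (6), $\langle\mathbf 1_M\xi\rangle\ge3/4$, so the last term in (5) is at least $\frac{15}{32}\mu(O)$. The first term is at least $2s-1+\ell^2$. Again $\mathbb E\,J(C,B)\ge2s-1$. Theorem 1 supplies the learner. ∎

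*Interpretation.* The best Jaccard guarantee at $s$ lies between $\max\{s^2/2,\,2s-1\}$ and $s^2$. The lower expression is asymptotically exact at both ends of the range.

## 7 Unequal weights

Throughout this section $a+b=1$, and the loss is
$$\mathcal L(C,B):=1-F_\beta(C,B)=\frac{a|C\setminus B|+b|B\setminus C|}{a|C|+b|B|}.$$
Write $\chi(C,B):=\min\{1,a|C\setminus B|/|B|\}$. For nonempty $C$,
$$\mathcal L\ge aU_C(B^c)+bU_B(C^c),\qquad \chi\le2\mathcal L,\qquad \min\Big\{1,\frac{b|B\setminus C|}{|C|}\Big\}\le2\mathcal L. \tag{7}$$
The first inequality compares a harmonic mean with an arithmetic mean. The others hold because the denominator is at most both $|B|+a|C\setminus B|$ and $|C|+b|B\setminus C|$.

**Definition 7 (Optimistic loss).** Given $\mu$, let $\lambda(A)$ be the least value of $\mathbb E\,\mathcal L(A,B)$ over worlds with label law $\mu$. A world attaining this minimum is a *best world* for $A$.

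*Interpretation.* A rule can compute $\lambda$. To obtain factor $O(R)$, it need only handle competitors whose loss is at most $1/R$, and these satisfy $\lambda(A)\le1/R$.

### 7.1 Recall matters more

**Proposition 3.** For $a\le1/64$, the optimal factor is $\Theta(a^{-1/3})$.

*Proof.* Since $b\ge1/2$, we have $\mu(A^c)\le2\lambda(A)$ and
$$\mathcal L(C,B)\le2\chi(C,B)+U_B(C^c). \tag{8}$$
Let $R=a^{-1/3}\ge4$, and call $S$ good if $\lambda(S)\le1/R$. If no set is good, any rule has factor $R$. Otherwise let $A_0$ be a smallest good set, and let $C$ minimise $\lambda$ among sets of size at most $R|A_0|$.

Let $S$ be good, let $S'$ be nonempty, and let $B'$ be a best world for $S'$. Since $U_{B'}(S)\le\min\{1,|S|/|B'|\}$,
$$U_{B'}(S)\,\chi(S',S)\le\min\Big\{1,\frac{a|S'\setminus S|}{|B'|}\Big\}\le\chi(S',B')+aU_{B'}(S^c).$$
Taking expectations and using $\mu(S)\ge1/2$ gives
$$\chi(S',S)\le4\lambda(S')+4a\lambda(S). \tag{9}$$

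Now let $A$ have loss $\ell\le1/R$ in a world $B$, and put $\rho=|C\setminus A|/|A|\le R$. From $|C\setminus B|\le(1+\rho)|A\setminus B|+\rho|B|$ we get $\chi(C,B)\le(1+\rho)\chi(A,B)+a\rho$. By (7) and (8),
$$\mathbb E\,\mathcal L(C,B)\le4(1+\rho)\ell+2a\rho+2\lambda(C).$$

If $|A|\le R|A_0|$, then $\lambda(C)\le\ell$. Inequality (9) gives $a\rho=\chi(C,A)\le8\ell$, so the loss of $C$ is at most $(4R+22)\ell$.

If $|A|>R|A_0|$, then $\rho\le1$. Inequality (9) with $S=A_0$ and $S'=A$ gives $a(R-1)\le4\ell+a$, so $\ell\ge1/(8R^2)$. The loss of $C$ is at most $8\ell+4/R\le(8+32R)\ell$.

For the lower bound, let $k=\lfloor R\rfloor$, so that $k^{-3}/8\le a\le k^{-3}$. Take disjoint sets with $|Y_1|=k^3$ and $|Y_2|=k^4$.

- In world 1, $B$ has $k$ uniformly random labels of $Y_1$ and one of $Y_2$.
- In world 2, $B$ has all of $Y_1$ and $k^2$ uniformly random labels of $Y_2$.

The label laws agree. By (8), $Y_1$ has loss at most $3/k$ in world 1, and $Y_1\cup Y_2$ has loss at most $2/k^2$ in world 2.

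A set containing at least half of $Y_2$ has $\chi\ge1/64$ in world 1, and hence loss at least $1/128$. Any other set has expected loss at least $1/(4k+4)$ in world 2, by (7). A rule picks one of these two kinds of set with probability at least $1/2$, so its factor is $\Omega(k)$. ∎

*Interpretation.* The label law reveals proportions but hides the size of the true set. A long prediction is cheap if that set is large and expensive if it is small. This is why the factor diverges as $F_\beta$ approaches recall.

### 7.2 Precision matters more

**Proposition 4.** For $b\le6^{-5}$, the optimal factor is $\Theta(b^{-3/5})$.

*Proof.* Since $a\ge1/2$, (7) gives $U_A(B^c)\le2\mathcal L(A,B)$. Setting precision to one in the formula for $F_\beta$ also gives
$$\mathcal L(A,B)\ge\frac{b(1-r)}{b+r},\qquad r=U_B(A). \tag{10}$$
The right side is convex and decreasing in $r$.

Let $Q=b^{-1/5}\ge6$, and call $A$ good if $\lambda(A)\le Q^{-3}$. We may assume a good set exists. Let $A_0$ minimise $\lambda$, and let $A_1$ be a largest good set. Choose $C=A_0$ if $|A_1|\le Q|A_0|$, and $C=A_1$ otherwise. I claim that every good $A$ satisfies
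$$|A|\le Q|C|,\qquad\lambda(C)\le8Q\lambda(A). \tag{11}$$

Only the second inequality in the second case needs proof. For every $B$,
$$U_B(A_0)\le|A_0|/|A_1|+U_{A_1}(B^c).$$
Averaging in a best world for $A_1$ gives $\mu(A_0)\le3/Q$. Jensen's inequality in (10) then gives $\lambda(A_0)\ge Q^{-4}/8$, which proves (11).

Let $A$ have loss $\ell\le Q^{-3}$ in a world $B$, and put $\kappa=|A|/|C|\le Q$. The pointwise identity $U_B(A)U_C(B)=\kappa\,U_B(C)U_A(B)$ implies
$$\mathbb E\big[U_B(A)U_C(B^c)\big]-\kappa\,\mathbb E\big[U_B(C)U_A(B^c)\big]=\mu(A)-\kappa\mu(C).$$
This holds in every world with label law $\mu$. A best world for $C$ shows that the right side is at most $2\lambda(C)$. Back in the world $B$,
$$\mathbb E\big[r\,U_C(B^c)\big]\le2\lambda(C)+2\kappa\ell\le18Q\ell .$$
By (10) and Markov's inequality, $\Pr(r\le Q^{-2})\le4Q^3\ell$. Therefore $\mathbb E\,U_C(B^c)\le22Q^3\ell$.

It remains to charge the missed labels. Using $|B\setminus C|\le|B\setminus A|+|A\setminus C|$, (7) and (11),
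$$\mathcal L(C,B)\le U_C(B^c)+\min\Big\{1,\frac{2b|B\setminus C|}{|C|}\Big\}\le U_C(B^c)+4Q\,\mathcal L(A,B)+2Qb\,U_A(C^c).$$
The total variation distance between $U_A$ and $U_B$ is at most $U_A(B^c)+U_B(A^c)$. Hence (7) gives
$$b\,U_A(C^c)\le b\mu(C^c)+\ell\le\lambda(C)+\ell\le9Q\ell.$$
The loss of $C$ is thus at most $(22Q^3+18Q^2+4Q)\ell$.

For the lower bound, let $k=\lfloor Q\rfloor$, so that $b\le k^{-5}$. Put $\sigma=2k(1-2k^{-3})/(1-2k^{-2})\in[2k,3k]$, and choose $m$ so that $\sigma m$ is an integer. Take disjoint sets with $|Y_1|=km$, $|Y_2|=m$ and $|Z|=2k^3m$. Write $[S;t]$ for $S$ padded to size $tm$ with uniformly random labels of $Z$.

- In world 1, $B=[Y_1;k^3]$ with probability $1/2$. It is a uniform singleton in $Y_2$ with probability $k^{-3}$. Otherwise $B=[Y_1\cup Y_2;\sigma]$.
- In world 2, $B=[Y_2;k^2]$ with probability $1/(2k)$. Otherwise $B=[Y_1\cup Y_2;4k-2]$.

In both worlds, $m\mu(v)$ equals $1/(4k)$ on $Y_1$ and $1/(4k)+1/(2k^3)$ on $Y_2$. The remaining mass is uniform on $Z$.

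Whenever $A\subseteq B$, we have $\mathcal L(A,B)\le b|B|/|A|$. So $Y_1$ has loss at most $2k^{-3}$ in world 1, and $Y_2$ has loss at most $5k^{-4}$ in world 2.

For any rule, let $z=\mathbb E\,U_C(Y_1)$, counting an empty prediction as zero. In world 1, each label outside $Y_1$ is wrong with probability at least $1/2$. In world 2, each label in $Y_1$ is wrong with probability $1/(2k)$. By (7), the rule's losses are at least $(1-z)/4$ and $z/(4k)$ respectively. Its factor is at least
$$k^3\max\{(1-z)/8,\ z/20\}\ge k^3/28.\qquad∎$$

*Interpretation.* A rare singleton and a frequent large set can leave the same trace in the label law. They have very different consequences for precision.

**Theorem 5 (The $F_\beta$ factor).** For all $\beta>0$, with absolute implied constants, the optimal factor for $F_\beta$ is
$$\boxed{\,\Theta\big(\beta^{2/3}+\beta^{-6/5}\big).}$$

*Proof.* Propositions 3 and 4 cover large and small $\beta$. In the remaining range, $\min\{a,b\}$ is bounded below. Since $\min\{a,b\}(1-J)\le\mathcal L\le1-J$, Theorem 4 gives the constant factor $2/\min\{a,b\}$. No factor below $1$ is possible. ∎

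## 8 Deterministic predictors

Cohen et al. require a single set function that succeeds with high probability. The guarantees for $J$ and $F_1$ survive this requirement.

**Proposition 5 (Derandomisation).** For $J$ and $F_1$, each guarantee in Theorems 2 and 4 is achievable by a deterministic predictor, using $\operatorname{poly}(\log|\mathcal H|,1/\varepsilon,\log(1/\delta))$ examples.

*Proof.* Let $\tau=\varepsilon^2/\log(2/\delta)$, and draw $O(\tau^{-1}\varepsilon^{-2}\log(|\mathcal H|/(\tau\delta)))$ examples. Call an input frequent if its empirical frequency is at least $\tau/2$. Chernoff and Hoeffding bounds give two facts with probability $1-\delta$. Every input of mass at least $\tau$ is frequent. At every frequent input, all empirical recalls of hypotheses are accurate to within $\varepsilon$.

At a frequent input $x$, call a nonempty set $B'$ plausible if $U_{B'}(h(x))$ is within $\varepsilon$ of the empirical recall for every $h$. Choose $h$ and a plausible $B'$ to maximise $J(h(x),B')$, and predict $C=h(x)$.

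Let $B=B_x$, $A=h^*(x)$, $s=J(A,B)$ and $t=|B'|/|B|$. I claim that $J(C,B)\ge s^2-6\varepsilon$, and may assume $s>4\varepsilon$. The true set is plausible, so $J(C,B')\ge s$. Also
$$|A|\ge|A\cap B'|\ge t\big(|A\cap B|-2\varepsilon|B|\big).$$
Dividing by $|A\cup B|$ gives $1/t\ge s-2\varepsilon$.

Write $J(C,B')=r'/(1+c-r')$, where $r'=U_{B'}(C)$ and $c=|C|/|B'|$. This expression increases in the recall, with derivative at most $2$ below $r'$. Replacing $r'$ by $U_B(C)$ therefore costs at most $4\varepsilon$. Replacing $c$ by $tc$ then multiplies the result by at least $\min\{1,1/t\}$. Hence $J(C,B)\ge(s-4\varepsilon)(s-2\varepsilon)$, proving the claim.

For Jaccard, $s^2$ dominates both guarantees. For $F_1=2J/(1+J)$, the claim gives
$$F_1(C,B)\ge\frac{2s^2}{1+s^2}-12\varepsilon\ge\max\{f^2/2,\,f^3\}-12\varepsilon,\qquad f=\frac{2s}{1+s}=F_1(A,B).$$
So at frequent inputs, every supporting line of the guarantee holds pointwise up to $12\varepsilon$.

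Run the learner of Theorem 1 on fresh examples, with all gains set to zero at frequent inputs. Its proof bounds by $\varepsilon$ the total expected shortfall from the relevant line on the other inputs.

At each of those inputs, draw one prediction independently and fix it. Their squared masses sum to at most $\tau$. By Hoeffding's inequality, this costs at most $\varepsilon$ with probability $1-\delta$. Add the two parts, and rescale $\varepsilon$ and $\delta$. ∎

*Interpretation.* Random choices average out across rare inputs. A frequent input supplies enough labels to make a safe deterministic choice.

## 9 Related work

The closest work is Cohen et al. (2025). The model, the question about optimal factors, and the use of indistinguishable targets for lower bounds are theirs. Cohen et al. (2026) study online learning of one hidden set when precision feedback is also available. Hanneke et al. (2026) study prediction with multiple correct answers, and also use distributions over sets with a common label law to obstruct agnostic learning.

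Waegeman et al. (2014) analyse Bayes-optimal prediction for the $F$-measure and discuss the Jaccard index. Menon et al. (2019) relate reductions of multi-label learning, including normalised ones, to precision and recall at a fixed list length. Here the list length must be chosen, and only the normalised marginals $\mu$ are visible.

In density estimation, Bousquet et al. (2019) used minimax duality to obtain the optimal improper factor $2$. Bousquet et al. (2021) obtained it with nearly optimal sample size. Those results return a distribution and measure total variation, so they do not directly give Theorem 4.

Several techniques above are borrowed. The game in Theorem 1, which chooses a prediction and an estimator together, follows exploration by optimisation in partial monitoring (Lattimore and Szepesvári, 2020). Acting on a law that merely passes tests derived from the class is also the idea behind omniprediction (Gopalan et al., 2022). Definition 4 parallels distortion in voting (Procaccia and Rosenschein, 2006). The slice is a standard object from sampling (Neal, 2003).

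## 10 Limitations

I have not determined the exact factor for $F_1$. Example 1 and Theorem 2 place it between $29/17$ and $3$. The best Jaccard guarantee at intermediate scores is determined only within a factor of two.

The scores are averaged over inputs. The results do not cover an $F$-measure computed from pooled counts, and they do not address the constant for the arithmetic mean of precision and recall.

The label space is finite, and the observed label is uniform on the true set. The learner solves a game whose size is exponential in the number of labels, so I claim no computational efficiency. For $\beta\ne1$, the stated upper bounds use randomised predictors. All lower bounds apply to both kinds of predictor.

## 11 Conclusion

One positive label per input reveals the label law and hides which sets produced it. Theorem 1 shows that this ambiguity alone decides which convex guarantees can be learned. At low scores it turns $s$ into $(b/2+o(1))s^2$. At high scores it doubles the Jaccard loss, and it multiplies the $F_\beta$ loss by $\Theta(\beta^{2/3}+\beta^{-6/5})$ in the worst case.
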